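# Online kernel learning in non stationary environments: the exact saturation threshold of stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is the standard way to fit a kernel model to a data stream. With i.i.d. inputs it needs no penalty, since step sizes and averaging already give the minimax rate for every smoothness index $r>1/2$. It has remained open how much of this survives when the input distribution keeps changing. We determine the worst-case learning exponent when short time averages of the input covariances stay within a factor $\kappa$ of each other. For distributions scheduled in advance, SGD keeps its i.i.d. exponent if and only if
$$r\le \frac12+\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Further smoothness brings no gain, whatever the step sizes and averaging weights, even if the target is a finite sum of eigenfunctions. If the distributions can react to past data, the threshold is unchanged, but the benefit of fast eigenvalue decay is lost. A vanishing weight decay moves the threshold to at least $r=1$ for every $\kappa$.

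## 1 Introduction

We study the recursive estimation of a function $\mu$ from a stream of pairs $(x_t,y_t)$ obeying
$$y_t=\mu(x_t)+\nu_t,\qquad t=1,\dots,n,\tag{1}$$
where the $\nu_t$ are centred errors. In the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $K$, with $K_x=K(x,\cdot)$, the basic recursion is
$$f_0=0,\qquad f_t=f_{t-1}-\eta_t\big(f_{t-1}(x_t)-y_t\big)K_{x_t}.\tag{2}$$

The i.i.d. theory is well developed. If $\mu$ has smoothness $r$ and the kernel eigenvalues decay as $j^{-1/\theta}$, the minimax squared prediction error is of order $n^{-2r/(2r+\theta)}$ [2, 3]. Penalized versions of (2) were analysed in [4, 5], and Ying and Pontil [6] showed that the penalty can be dropped. Several later bounds stop improving beyond some value of $r$ [7, 8], an effect called saturation. Guo and Shi [8] asked whether it comes from the algorithm or from its analysis. Mücke, Neu and Rosasco [9] showed that tail-averaged SGD attains the minimax rate for all $r\ge 1/2$.

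Much less is known when the law of $x_t$ varies. The rates in [10, 11] concern penalized recursions and require these laws to converge. Chen, Li and Zhang [12] prove consistency of a penalized recursion under slow variation and persistent excitation. They also point out that existing analyses of (2) diagonalize one fixed operator and so do not apply to non stationary data. With momentum, changing inputs can even cause divergence [13]. These works leave open the learning rate of (2) when the sampling distribution never settles, and in particular whether the penalty can still be dropped.

We answer this question in a setting like the one that Giaretta, Bisiacco and Pillonetto [1] introduced for batch ridge regression. They let the distributions move freely in a set $\mathcal P$ and compare the estimate with a time-varying, data-free function. This function is controlled through the average distribution, which stays in the convex hull $co\,\mathcal P$. Following them, we state our conditions on averages, here over short windows. For (2), the analogue of the data-free function is a trajectory. Its worst-case decay exponent can be computed exactly, and it gives the saturation threshold
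$$r_\kappa=\frac12+\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},\tag{3}$$
where $\kappa$ measures the spread of the averages. The mechanism is that changes of distribution move error from quickly learned directions to slowly learned ones. Since $r_\kappa<1$ for every $\kappa>1$, SGD saturates before the classical threshold $r=1$ of ridge regression.

Section 2 introduces the estimators and the assumptions. Section 3 states and proves matching upper and lower bounds, Section 4 evaluates them numerically, and Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Stochastic gradient descent in RKHS

Let $X$ be a compact metric space and $K$ a continuous kernel with $K(x,x)\le1$. The norm of $\mathcal H$ is written $\|\cdot\|$, and it dominates the supremum norm. For a distribution $p$ on $X$, set
$$L_p=\int K_x\otimes K_x\,dp(x),\qquad \|f\|_p^2=\int f^2dp=\langle f,L_pf\rangle .$$
Then $0\preceq L_p\preceq I$ and $\operatorname{tr}L_p\le 1$.

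An *SGD estimator* is any function
$$\hat\mu_n=\sum_{t=0}^n\pi_tf_t,\qquad \pi_t\ge0,\quad\sum_t\pi_t=1,\tag{4}$$
with $f_t$ given by (2) and $0\le\eta_t\le1$. The steps and weights are deterministic, and may depend on $n$ and on the problem parameters. Two examples are the last iterate $f_n$ and the tail average $\bar f_n$, which is the mean of $f_t$ over $J=\{\lceil n/2\rceil,\dots,n\}$.

For comparison, we also use the recursion with weight decay
$$f_0=0,\qquad f_t=\frac{t}{t+1}\Big[f_{t-1}-\eta_t\big(f_{t-1}(x_t)-y_t\big)K_{x_t}\Big].\tag{5}$$
This is Halpern's iteration [14]. Shrinkage of order $1/t$ also appears in [5].

### 2.2 Assumptions

**Data generation.** Let $(\mathcal F_t)$ be a filtration to which the data are adapted, and let $p_t\in\mathcal P$ be the law of $x_t$ given $\mathcal F_{t-1}$. Sampling is *open loop* if the $p_t$ are deterministic. The general case is called *feedback* sampling. Predictions are assessed under a reference distribution $q$. We take $L:=L_q$ to be injective, as it is when $q$ has full support.

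**Assumption 2.1 (data generation).** The noise satisfies $\mathbb E[\nu_t|\mathcal F_{t-1},x_t]=0$ and $\mathbb E[\nu_t^2|\mathcal F_{t-1},x_t]\le\sigma^2$. There are an integer $\ell\ge1$ and constants $0<a<b$ such that, almost surely and for all $s\ge0$,
$$aL\preceq L_{\bar p_s}\preceq bL,\qquad \bar p_s=\frac1\ell\sum_{t=s+1}^{s+\ell}p_t\in co\,\mathcal P.\tag{6}$$
We put $\kappa=b/a$. ∎

Condition (6) holds whenever $a\le d\bar p_s/dq\le b$. Its left half is a persistent excitation condition of the kind used in [12]. The individual $p_t$ may have disjoint supports and may jump at every instant.

**Smoothness and capacity.** Let $(\lambda_j,\psi_j)$ be the eigenpairs of $L$, with the $\psi_j$ orthonormal in $\mathcal H$.

**Assumption 2.2 (smoothness).** For some $r>1/2$, one has $\mu=L^{r-1/2}g$ with $\|g\|\le R$. ∎

**Assumption 2.3 (capacity).** For some $\theta\in(0,1]$ and $Q<\infty$, one has $\sum_j\min(1,T\lambda_j)\le QT^\theta$ for all $T\ge1$. ∎

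Assumption 2.2 is the usual condition $\|L^{-r}\mu\|_q\le R$. Assumption 2.3 always holds with $\theta=1$. It holds with $\theta<1$ if $\lambda_j=O(j^{-1/\theta})$.

## 3 The main result

Set $\vartheta=\theta$ for open-loop sampling and $\vartheta=1$ for feedback sampling.

**Proposition 3.1.** Let $\bar r=\min(r,r_\kappa)$.

(i) Under Assumptions 2.1–2.3, run (2) with $\eta_t=T/n$, where $T=n^{1/(2\bar r+\vartheta)}$. For all large $n$,
$$\mathbb E\|\bar f_n-\mu\|_q^2\le Cn^{-\frac{2\bar r}{2\bar r+\vartheta}},\qquad \mathbb E\|f_n-\mu\|^2\le Cn^{-\frac{2\bar r-1}{2\bar r+\vartheta}},\tag{7}$$
with an extra factor $\log n$ if $r=r_\kappa$. Both $C$ and the required size of $n$ depend only on the constants in the assumptions.

(ii) Fix $\kappa>1$, $\theta\in(0,1)$, $r>1/2$ and $R,\sigma>0$. Let $r'=r$ if $r\le r_\kappa$, and let $r'$ be any number in $(r_\kappa,1)$ otherwise. There exist $X,K,q$ satisfying Assumption 2.3, a constant $c>0$, and a set $\mathcal P$ whose members obey
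$$\kappa^{-1}L\preceq L_p\preceq L,\qquad \frac1{2\kappa}\le\frac{dp}{dq}\le3\sqrt\kappa,\tag{8}$$
with the following property. For every $n$, every SGD estimator and each of the two sampling types, some $\mu$ obeying Assumption 2.2 and some sampling rule of that type in $\mathcal P$ give, with $N(0,\sigma^2)$ noise,
$$\mathbb E\|\hat\mu_n-\mu\|_q^2\ge cn^{-\frac{2r'}{2r'+\vartheta}},\qquad \mathbb E\|\hat\mu_n-\mu\|^2\ge cn^{-\frac{2r'-1}{2r'+\vartheta}}.\tag{9}$$
If $r>r_\kappa$, one finite combination $\mu$ of eigenfunctions of $L$ serves for all $n$ and all SGD estimators.

Since $r'$ can be taken arbitrarily close to $\bar r$, the exponents in (7) are exact. The next statement shows that the threshold is a property of the algorithm.

**Proposition 3.2.** For the recursion (5), statement (i) holds with $\bar r=\min(r,1)$ and without the logarithm.

### 3.1 Proof of the upper bounds

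Since $\|L\|\le1$, we may assume $r\le1$. Put $\alpha=2r-1$ and $\eta=T/n$, and define
$$L_t=L_{p_t},\qquad U_{t,s}=(I-\eta L_t)\cdots(I-\eta L_{s+1}),\qquad U_{s,s}=I.$$
Every $U_{t,s}$ is a contraction. Constants $c,C>0$ may change from line to line.

Let $e_t=f_t-\mu$ and $\xi_t=(\nu_t-e_{t-1}(x_t))K_{x_t}+L_te_{t-1}$. The $\xi_t$ are martingale differences, and for every $g\in\mathcal H$,
$$\mathbb E[\langle\xi_t,g\rangle^2|\mathcal F_{t-1}]\le(\sigma^2+\|e_{t-1}\|^2)\langle g,L_tg\rangle.\tag{10}$$

Set $w_t=1$ for (2) and $w_t=t+1$ for (5). Then $w_te_t=m_t+z_t$, where $m_0=-\mu$, $z_0=0$ and
$$m_t=(I-\eta L_t)m_{t-1}-(w_t-w_{t-1})\mu,\qquad z_t=(I-\eta L_t)z_{t-1}+\eta w_{t-1}\xi_t .$$
The trajectory $m_t$ depends on the data only through the selected distributions. It takes the place of the data-free function of [1].

Put $c_t=1/(|J|w_t)$ on $J$ and $c_t=0$ elsewhere. Then $\bar f_n-\mu=\sum_tc_t(m_t+z_t)$ and $c_t\le4/(nw_n)$. By convexity, every sequence $g_t$ satisfies
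$$T\Big\|\sum_tc_tg_t\Big\|_q^2\le\frac{8\eta}{w_n^2}\sum_{t\in J}\|g_t\|_q^2.\tag{11}$$

Let $\bar z=\sum_tc_tz_t$ and $M=\sigma^2+\max_{t\le n}\mathbb E\|e_t\|^2$, which is finite. We shall prove
$$\|m_n\|^2+\eta\sum_{t\in J}\|m_t\|_q^2\le Cw_n^2T^{1-2\bar r}\quad\text{a.s.},\tag{12}$$
with a factor $\log n$ in the critical case, and
$$\max_{t\le n}w_t^{-2}\mathbb E\|z_t\|^2+T\,\mathbb E\|\bar z\|_q^2\le CM\,\frac{T^{1+\vartheta}}n.\tag{13}$$

These two estimates suffice. Indeed $\|m_t\|\le w_tR$, so (13) gives $M\le\sigma^2+2R^2+CMT^{1+\vartheta}/n$. Since $T^{1+\vartheta}/n=T^{1-2\bar r}\to0$, the quantity $M$ is bounded for large $n$. Then (11)–(13) give (7).

**Energy estimates.** We begin with a deterministic lemma, which will also be applied with time reversed.

**Lemma 3.3.** Let $n\ge\ell$ and $\eta\ell\le1$. Let $0\preceq L_t\preceq I$ for $1\le t\le n$, and suppose that every average of $\ell$ consecutive $L_t$ dominates $aL$. Define
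$$g_0=u_0,\quad g_t=(I-\eta L_t)g_{t-1}+u_t,\quad d_t=\|L_t^{1/2}g_{t-1}\|,\quad \mathcal E_t=\|g_t\|^2+\eta\sum_{i=1}^td_i^2 .$$

(a) One has $\mathcal E_t\le\sum_{i=0}^t\big(\|g_i\|^2-\|g_i-u_i\|^2\big)$. This part needs no condition on the averages.

(b) With $u_t=0$ for $t>n$,
$$a\eta\sum_{s=0}^n\|g_s\|_q^2\le8\mathcal E_n+\frac{2\eta}\ell\sum_{s=0}^n\sum_{t=s+1}^{s+\ell}\Big\|\sum_{i=s+1}^{t-1}u_i\Big\|^2.$$

(c) If $T=\eta n\ge1$, $0\le\alpha\le1$ and $u_t=L^{\alpha/2}v_t$ with $\|v_t\|\le1$, then
$$S:=\max_t\mathcal E_t+\eta\sum_{t=0}^n\|g_t\|_q^2\le Cn^2T^{-\alpha}.$$

*Proof.* Part (a) follows by summing $\|g_i-u_i\|^2\le\|g_{i-1}\|^2-\eta d_i^2$.

For (b), continue the recursion with $L_t=L_{t-\ell}$ for $t>n$. This preserves the condition on the averages, and $\eta\sum_{t\ge1}d_t^2\le\mathcal E_n$. For $s<t\le s+\ell$,
$$\|L_t^{1/2}g_s\|\le d_t+\|g_{t-1}-g_s\|\le d_t+\eta\sum_{i=s+1}^{s+\ell}d_i+\Big\|\sum_{i=s+1}^{t-1}u_i\Big\|.$$
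Take the root mean square over these $t$. The left side gives at least $\sqrt a\|g_s\|_q$. The first two terms on the right give at most $2(\ell^{-1}\sum_{i=s+1}^{s+\ell}d_i^2)^{1/2}$. Squaring and summing over $s$ proves (b).

For (c), parts (a) and (b), with $\eta n\ell^2\le n^2/T$, yield
$$S\le C\sum_t|\langle u_t,g_t\rangle|+Cn^2/T.$$
Since $(T\lambda)^\alpha\le1+T\lambda$, we have $\langle u_t,g_t\rangle^2\le T^{-\alpha}(\|g_t\|^2+T\|g_t\|_q^2)$. Cauchy–Schwarz now gives $S\le CnT^{-\alpha/2}\sqrt S+Cn^2/T$, and (c) follows. ∎

For the recursion (5), part (c) with $u_t=-\mu/R$ already proves (12). The recursion (2) needs a finer argument.

**The data-free trajectory of SGD.** For $0<\rho<1$, define
$$k=\sqrt{1-\rho^2},\qquad \beta=\beta(\rho)=\frac{2k}{1+k}.$$
The next lemma constructs a Lyapunov function under a quadratic constraint, in the manner of [15]. Its power weight in time is familiar from weighted maximal regularity [16].

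**Lemma 3.4.** Let $A\succeq0$ be bounded. Let $v(\tau)$ be a continuous, piecewise linear curve on an interval of $(0,\infty)$, with $\|v'+Av\|\le\rho\|Av\|$ on each piece. Then
$$V(\tau)=(1-k)\tau^\beta\langle v,Av\rangle+(1-\beta)\tau^{\beta-1}\|v\|^2$$
is non-increasing.

*Proof.* Put $y=Av$, $d=v'+y$ and $x=(1-\beta)v/\tau$. Using $(1-k)\beta=2k(1-\beta)$, we find
$$\begin{aligned}\tau^{-\beta}V'&=2k\langle x,y\rangle+2(1-k)\langle y,d-y\rangle-\|x\|^2+2\langle x,d-y\rangle\\&=\|d\|^2-\rho^2\|y\|^2-\|d-x-(1-k)y\|^2\le0.\qquad ∎\end{aligned}$$

From now on, $\rho=(\kappa-1)/(\kappa+1)$. Then $k=2\sqrt\kappa/(1+\kappa)$ and $\beta=2r_\kappa-1$. With $A=\frac{a+b}2L$, condition (6) reads
$$(1-\rho)A\preceq L_{\bar p_s}\preceq(1+\rho)A .$$
Let $h=\eta\ell$, and note that $h\log n\to0$.

Over one window, the trajectory is governed by the average distribution. To see this, expand the product and group its terms by their first and last factors:
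$$U_{s+\ell,s}-I+hL_{\bar p_s}=\eta^2\sum_{s<i<j\le s+\ell}L_jU_{j-1,i}L_i .$$
Over the window, $\eta\sum_i\|L_if\|\le h\|f\|_{\bar p_s}$. Hence the bilinear form of the right side is bounded by
$$h^2\|f\|_{\bar p_s}\|g\|_{\bar p_s}\le2h^2\|A^{1/2}f\|\,\|A^{1/2}g\|.$$
It follows that
$$U_{s+\ell,s}=I-hA^{1/2}(I+D_s)A^{1/2},\qquad\|D_s\|\le\rho+2h.\tag{14}$$

Let $g$ lie in the span of the eigenvectors of $L$ with eigenvalue at least $\lambda$, where $0<\lambda\le1$. Define
$$v_0=A^{-1/2}g,\qquad v_{i+1}=v_i-h(I+D_{i\ell})Av_i .$$
By (14), $A^{1/2}v_i=U_{i\ell,0}g$. Let $v(\tau)$ interpolate linearly, with $v(\lambda^{-1}+ih)=v_i$.

For large $n$ we have $\|D_s\|\le1$, and also $\|A\|\le b$. On the $i$-th piece this gives $\|Av-Av_i\|\le2bh\|Av_i\|$, and therefore
$$\|v'+Av\|\le\rho_h\|Av\|,\qquad\rho_h=\frac{\rho+2h+2bh}{1-2bh}.$$

Apply Lemma 3.4 with $\rho_h$, which is less than one for large $n$. Its exponent satisfies $\beta_h\ge\beta-Ch$. Since $\|v_0\|^2\le\|g\|^2/(a\lambda)$, the initial value of $V$ is at most $C\lambda^{-\beta_h}\|g\|^2$. Thus
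$$\|U_{i\ell,0}g\|^2\le C(1+\lambda ih)^{-\beta_h}\|g\|^2 .$$
Take $t_0=\lceil n/2\rceil$ and $i=\lfloor t_0/\ell\rfloor$, so that $ih\ge T/4$. The factor $(1+T)^{Ch}$ is bounded, so
$$\|U_{t_0,0}g\|^2\le C(1+\lambda T)^{-\beta}\|g\|^2.\tag{15}$$

Now split $\mu=\sum_{i\ge0}\mu_i$ over the spectral intervals $(2^{-i-1},2^{-i}]$ of $L$. Assumption 2.2 gives $\sum_i2^{i\alpha}\|\mu_i\|^2\le R^2$. By (15), the triangle inequality and Cauchy–Schwarz,
$$\|m_{t_0}\|^2\le C\sum_{i\ge0}2^{-i\alpha}(1+2^{-i}T)^{-\beta}\le CT^{-\min(\alpha,\beta)},$$
with a factor $\log n$ when $\alpha=\beta$. Parts (a) and (b) of Lemma 3.3, started at $t_0$ with no further forcing, now give (12).

**The noise term under feedback.** Apply Lemma 3.3 pathwise to $z_t$, with $u_0=0$ and $u_t=\eta w_{t-1}\xi_t$. The vector $z_t-u_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E\|\xi_t\|^2\le M$ by (10). Part (a) therefore gives
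$$\mathbb E\,\mathcal E_t\le\sum_{i\le t}\mathbb E\|u_i\|^2\le w_t^2MT^2/n .$$
By orthogonality of martingale differences, the last term in (b) has mean at most $2(n+1)\ell\eta^3w_n^2M\le4w_n^2MT^2/n$. Together with (11), this proves (13) for $\vartheta=1$.

**The noise term in open loop.** Here the $U_{t,s}$ are deterministic. Fix $t$ and $j$, and put
$$g_s=U_{t,s}^*\psi_j,\qquad \Delta=\eta\sum_{s=1}^t\langle g_s,L_sg_s\rangle .$$
Since $g_{s-1}=(I-\eta L_s)g_s$, Lemma 3.3(a) gives $\Delta\le1-\|g_0\|^2\le1$. Moreover,
$$1-\|g_0\|^2\le2\langle\psi_j,\psi_j-g_0\rangle=2\eta\sum_{s=1}^t\langle\psi_j,L_sg_s\rangle\le2\sqrt{2bT\lambda_j\Delta}.$$
The last step uses Cauchy–Schwarz and $\sum_{s\le n}L_s\preceq2nbL$, which follows from (6). Hence $\Delta\le\min(1,8bT\lambda_j)$, and (10) gives
$$\mathbb E\langle z_t,\psi_j\rangle^2\le w_t^2\eta M\min(1,8bT\lambda_j).\tag{16}$$
Summing over $j$ bounds the first term of (13).

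For the second term, redefine $g_s=\sum_{t\ge s}c_tU_{t,s}^*L^{1/2}\psi_j$. Then
$$\langle\bar z,L^{1/2}\psi_j\rangle=\eta\sum_sw_{s-1}\langle\xi_s,g_s\rangle,\qquad g_{s-1}=(I-\eta L_s)g_s+c_{s-1}L^{1/2}\psi_j .$$
Lemma 3.3(c), in reversed time and with $\alpha=1$, gives $\eta\sum_s\langle g_s,L_sg_s\rangle\le C/(w_n^2T)$. By (10),
$$\lambda_j\mathbb E\langle\bar z,\psi_j\rangle^2\le CM/n .$$
By (16) and convexity, the same quantity is also at most $MT\lambda_j/n$. Summing the smaller of the two bounds gives $\mathbb E\|\bar z\|_q^2\le CMT^\theta/n$. This proves (13), and hence Proposition 3.1(i) and Proposition 3.2. ∎

### 3.2 Proof of the lower bounds

**The set of distributions.** Take a Hilbert space with orthonormal basis $\{\psi_j,\psi_j'\}_{j\ge1}$. Let $L$ have eigenvalue $\lambda_j=\lambda_1j^{-1/\theta}$ on both $\psi_j$ and $\psi_j'$. Fix $\delta\in(\theta,1)$, and choose $\lambda_1$ so that $\operatorname{tr}L^\delta\le1/2$. In particular, $\lambda_1\le1/4$.

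Let $X$ be the image of the closed unit ball under $L^{(1-\delta)/2}$, and let $K(x,x')=\langle x,x'\rangle$. Then $X$ is compact and $K(x,x)\le1$. The RKHS can be identified with the given Hilbert space, with $K_x=x$.

Let $G_0$ be standard normal and $E=\{x\in\mathbb R:x^2\le1/(2\kappa)\}$. For $0\le\omega\le1-1/\kappa$, set
$$\chi=1-\epsilon+\frac{\epsilon\,1_E}{\mathbb P(G_0\in E)},\qquad\epsilon=\frac{\omega}{1-\mathbb E[G_0^2|G_0\in E]}\le1-\frac1{2\kappa}.$$
Then $\mathbb E\chi(G_0)=1$ and $\mathbb E[\chi(G_0)G_0^2]=1-\omega$. Since $\mathbb P(G_0\in E)\ge1/(3\sqrt\kappa)$, we also have $1/(2\kappa)\le\chi\le3\sqrt\kappa$.

Let $G$ be an array of independent standard normal coordinates, and put $Z=\|L^{\delta/2}G\|$. Let $u$ be a unit vector with finitely many non-zero coordinates. Under $\chi(\langle u,G\rangle)\,d\mathbb P$, the second-moment matrix of $G$ is $I-\omega\,u\otimes u$. So the measure $Z^2\chi(\langle u,G\rangle)\,d\mathbb P$ has mass at most $1/2$.

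Push this measure forward by $L^{1/2}G/Z\in X$, and put the missing mass at the origin. The resulting distribution $p_{u,\omega}$ has
$$L_{p_{u,\omega}}=L^{1/2}(I-\omega\,u\otimes u)L^{1/2}.\tag{17}$$
Let $\mathcal P$ be the set of these distributions, and let $q$ be the one with $\omega=0$. The first part of (8) follows from (17). The second follows from the bounds on $\chi$, since all the atoms at the origin have mass between $1/2$ and $1$.

**Reduction to two estimates.** Fix an SGD estimator, and put $\tau_t=\eta_1+\dots+\eta_t$. Let $N$ be the first index with $\sum_{t\le N}\pi_t\ge1/2$, so that also $\sum_{t\ge N}\pi_t\ge1/2$. In this subsection $T=1+\tau_N$, and $\hat e=\hat\mu_n-\mu$.

We shall find a target in the span of the $\psi_j$ and an open-loop rule for which
$$\mathbb E\|\hat e\|_q^2\ge cT^{-2r'},\qquad\mathbb E\|\hat e\|^2\ge cT^{1-2r'}.\tag{18}$$
For the same target, and for $T$ above a constant $T_1\ge16$, we shall find a rule of each sampling type for which
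$$\mathbb E\|\hat e\|_q^2\ge cT^\vartheta/n,\qquad\mathbb E\|\hat e\|^2\ge cT^{1+\vartheta}/n.\tag{19}$$
Then (9) follows from (18) if $T\le\max(T_1,n^{1/(2r'+\vartheta)})$, and from (19) otherwise. We repeatedly use that, in open loop, $\mathbb Ee_t=(I-\eta_tL_t)\mathbb Ee_{t-1}$.

If $r\le r_\kappa$, take $p_t=q$ and $\mu=R\lambda_j^{r-1/2}\psi_j$, where $j$ is the first index with $\lambda_jT\le1/2$. Then $\lambda_j\ge c/T$, and $\prod_{i\le t}(1-\eta_i\lambda_j)\ge1/2$ for $t\le N$. So $-\mathbb E\hat e$ is a multiple of $\mu$ with coefficient at least $1/4$, which gives (18).

**A slow trajectory.** Now let $r>r_\kappa$, and put
$$\gamma=2r'-1\in(\beta,1),\qquad k'=\frac{\gamma}{2-\gamma}>k .$$
Consider $\varphi_0(x)=x^{1-\gamma}e^{-k'x}$ and the integrals $\mathcal I_i=\int_0^\infty x^{i-\gamma}e^{-2k'x}dx$. Integration by parts gives $(1-\gamma)\mathcal I_0=2k'\mathcal I_1$ and $(1-\gamma)\mathcal I_1=k'(1-k')\mathcal I_2$. Therefore
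$$\int_0^\infty x^\gamma(\varphi_0'+\varphi_0)^2dx=(1-\gamma)^2\mathcal I_0+2(1-\gamma)(1-k')\mathcal I_1+(1-k')^2\mathcal I_2=(1-k'^2)\mathcal I_2 .$$
Here $\mathcal I_2=\int x^\gamma\varphi_0^2$ and $1-k'^2<\rho^2$.

Cutting $\varphi_0$ off smoothly at scales $\epsilon$ and $1/\epsilon$ changes these two integrals by $O(\epsilon^{1-\gamma})$. Hence some smooth $\varphi\ge0$ with compact support in $(0,\infty)$ satisfies
$$\int x^\gamma(\varphi'+\varphi)^2dx<\rho^2\int x^\gamma\varphi^2dx.\tag{20}$$

With $\Delta_j=\lambda_j-\lambda_{j+1}$, define the locally finite sum
$$v(\tau)=\sum_j\sqrt{\lambda_j^\gamma\Delta_j}\;\lambda_j^{-1}\varphi(\lambda_j\tau)\,\psi_j .$$
Since $\lambda_{j+1}/\lambda_j\to1$, the Riemann sums $\tau\sum_j\Delta_jF(\lambda_j\tau)$ tend to $\int F$ as $\tau\to\infty$, for every continuous $F$ with compact support in $(0,\infty)$. Consequently,
$$\tau^{1+\gamma}\|Lv\|^2\to\int x^\gamma\varphi^2,\qquad\tau^{1+\gamma}\|v'+Lv\|^2\to\int x^\gamma(\varphi'+\varphi)^2,\qquad\|v''\|^2=O(\tau^{-3-\gamma}).$$
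By (20) and Taylor's formula, there is $\tau_*\ge1$ such that, for all $\tau\ge\tau_*$ and $0<h\le1$,
$$\Big\|\frac{v(\tau+h)-v(\tau)}h+Lv(\tau)\Big\|\le\rho\|Lv(\tau)\|,\qquad\sum_j\frac{\Delta_j}{\lambda_j}\varphi(\lambda_j\tau)\ge c.\tag{21}$$

We next show that each step along this curve is produced by a member of $\mathcal P$. The device is the rank-one secant formula. Related worst-case choices of a variable preconditioner appear in [17]. Put
$$y=Lv(\tau),\qquad z=\frac{v(\tau)-v(\tau+h)}h,\qquad d=(1+\rho)y-z .$$
By (21), $\|d-\rho y\|\le\rho\|y\|$, that is, $\|d\|^2\le2\rho\langle d,y\rangle$. If $d=0$, take $\omega=0$. Otherwise take
$$u=\frac d{\|d\|},\qquad\omega=\frac{\|d\|^2}{(1+\rho)\langle d,y\rangle}\le\frac{2\rho}{1+\rho}=1-\frac1\kappa .$$
Then $(1+\rho)(I-\omega\,u\otimes u)y=z$. By (17),
$$L^{1/2}v(\tau+h)=\big(I-(1+\rho)hL_{p_{u,\omega}}\big)L^{1/2}v(\tau).$$

Let $\mu=-\epsilon_0L^{1/2}v(\tau_*)$. This is a finite combination of eigenfunctions, so Assumption 2.2 holds for a fixed small $\epsilon_0>0$. Use the construction above at time $t$ with $h=\eta_t/(1+\rho)$, taking $p_t=q$ if $\eta_t=0$. This gives an open-loop rule with
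$$\mathbb Ee_t=\epsilon_0L^{1/2}v\Big(\tau_*+\frac{\tau_t}{1+\rho}\Big).$$

It remains to account for the averaging. Let $x_0=\min\operatorname{supp}\varphi$, and define
$$\zeta=\sum_{j:\ \lambda_j\tau_*T\ge x_0}\sqrt{\lambda_j^\gamma\Delta_j}\;\lambda_j^{-1-\gamma}\psi_j .$$
Comparison with integrals gives $\|\zeta\|^2\le CT^{1+\gamma}$ and $\|L^{1/2}\zeta\|^2\le CT^\gamma$.

The product $\langle\zeta,Lv(\tau)\rangle$ is always non-negative. For $\tau_*\le\tau\le\tau_*T$, a range that covers all $t\le N$, it equals the sum in (21). Therefore $\langle L^{1/2}\zeta,\mathbb E\hat e\rangle\ge c$. The Cauchy–Schwarz and Jensen inequalities give both bounds in (18).

**The effect of noise in open loop.** In both constructions, $L_t\psi_j'=\lambda_j\psi_j'$ and $\langle\mu,\psi_j'\rangle=0$. Hence
$$\langle\hat e,\psi_j'\rangle=\sum_{s=1}^nB_s\langle\xi_s,\psi_j'\rangle,\qquad B_s=\eta_s\sum_{t\ge s}\pi_t\prod_{i=s+1}^t(1-\eta_i\lambda_j).$$
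The terms are orthogonal, and $\mathbb E\langle\xi_s,\psi_j'\rangle^2\ge\sigma^2\lambda_j$. By telescoping,
$$\lambda_j\sum_sB_s=\sum_t\pi_t\Big(1-\prod_{i\le t}(1-\eta_i\lambda_j)\Big)\ge\frac12\big(1-e^{-\lambda_j(T-1)}\big).$$
Since $\sum_sB_s^2\ge(\sum_sB_s)^2/n$, we obtain $\lambda_j\mathbb E\langle\hat e,\psi_j'\rangle^2\ge c/n$ whenever $1\le\lambda_jT\le2$. If $T_1$ is large, there are at least $cT^\theta$ such indices. This proves (19) with $\vartheta=\theta$.

**The effect of noise under feedback.** The sampler will read the sign of a fluctuation in a fast coordinate and turn it into a drift of a slow one.

The indices with $\tau_t\ge T/2$ carry weight at least $1/2$, and $\sum_{i\ge0}2^{-i/2}<4$. So there is $T'=2^iT$, with $i\ge0$, such that
$$\sum_{t:\ T'/2\le\tau_t<T'}\pi_t\ge\frac18\sqrt{T/T'}.\tag{22}$$
Let $j$ be the first index with $\lambda_jT'\le1/2$. Then $\lambda_j\ge c/T'$, and $j\ge2$ if $T_1$ is large. Put
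$$Y_t=\sqrt{\lambda_1}\langle e_t,\psi_1'\rangle,\qquad W_t=\sqrt{\lambda_j}\langle e_t,\psi_j'\rangle .$$

Cut time into consecutive blocks, closing each block as soon as its step sizes sum to at least one. Every block then has sum less than two. The sampling rule is as follows.

- In odd blocks, sample from $q$.
- In even blocks, sample from $p_{u,\omega}$ with $\omega=1-1/\kappa$ and $u=(\psi_1'+\varepsilon\psi_j')/\sqrt2$. Here $\varepsilon\in\{-1,1\}$ is the sign of $Y$ at the end of the preceding block.

Consider a complete odd block with $n'$ instants, ending at $t'$. Given the earlier history and the inputs of the block, $Y_{t'}$ is Gaussian with variance $\sigma^2\sum_t\Gamma_t^2$, where $t$ runs over the block and
$$\Gamma_t=\eta_t\sqrt{\lambda_1}\big\langle\psi_1',(I-\eta_{t'}x_{t'}\otimes x_{t'})\cdots(I-\eta_{t+1}x_{t+1}\otimes x_{t+1})x_t\big\rangle .$$
The inputs of the block are i.i.d., so
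$$\mathbb E[\Gamma_t|x_t]=\eta_t\sqrt{\lambda_1}\,\langle\psi_1',x_t\rangle\prod_{i=t+1}^{t'}(1-\eta_i\lambda_1).$$
The product is at least $1/2$, and $\mathbb E|\langle\psi_1',x_t\rangle|\ge\mathbb E\langle\psi_1',x_t\rangle^2=\lambda_1$. Thus $\mathbb E|\Gamma_t|\ge c\eta_t$, and
$$\mathbb E|Y_{t'}|\ge c\,\mathbb E\Big(\sum_t\Gamma_t^2\Big)^{1/2}\ge\frac c{\sqrt{n'}}\sum_t\mathbb E|\Gamma_t|\ge\frac c{\sqrt{n'}}.\tag{23}$$

In the following even block, (17) gives, with $\varsigma=\omega/2$,
$$\begin{aligned}\mathbb E[\varepsilon Y_t]&=\big(1-(1-\varsigma)\eta_t\lambda_1\big)\mathbb E[\varepsilon Y_{t-1}]+\varsigma\eta_t\lambda_1\mathbb EW_{t-1},\\ \mathbb EW_t&=\big(1-(1-\varsigma)\eta_t\lambda_j\big)\mathbb EW_{t-1}+\varsigma\eta_t\lambda_j\mathbb E[\varepsilon Y_{t-1}].\end{aligned}$$
In odd blocks, $\mathbb EW_t=(1-\eta_t\lambda_j)\mathbb EW_{t-1}$. All coefficients are non-negative and $W_0=0$. By induction, $\mathbb EW_t\ge0$ at all times, and $\mathbb E[\varepsilon Y_t]\ge\frac12\mathbb E|Y_{t'}|$ throughout the even block. By (23), each complete pair of blocks contributes at least $c\lambda_j/\sqrt{n'}$ to $\mathbb EW$. While $\tau_t<T'$, damping removes at most half of each contribution.

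If $T'/2\le\tau_t<T'$, then $P\ge T'/16$ pairs are complete at time $t$. The lengths $n_1',\dots,n_P'$ of their odd blocks sum to at most $n$. By convexity,
$$\mathbb EW_t\ge c\lambda_j\sum_{l=1}^P(n_l')^{-1/2}\ge c\lambda_j\frac{P^{3/2}}{\sqrt n}\ge c\sqrt{T'/n}.$$
With (22), this gives $\sqrt{\lambda_j}\,\mathbb E\langle\hat e,\psi_j'\rangle\ge c\sqrt{T/n}$. Since $\lambda_j\le1/T$, both bounds in (19) follow with $\vartheta=1$. This completes the proof of Proposition 3.1. ∎

## 4 Numerical illustration

The values below come from evaluating (3) and (7), not from simulation.

Suppose an agent samples uniformly from either the left or the right half of an interval, and visits each half at least once in any ten consecutive instants. With $q$ uniform, (6) holds with $a=0.2$ and $b=1.8$, so $\kappa=9$ and $r_\kappa=7/8$. For every such schedule fixed in advance, tail-averaged SGD keeps the i.i.d. rate whenever $1/2<r<7/8$.

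The table lists the exponents of $1/n$ in the squared errors for $r=1$ and $\theta=1/2$. The SGD rows are exact worst-case exponents, and the last row is the upper bound of Proposition 3.2.

| Recursion | $r_\kappa$ | Prediction, open loop | Prediction, feedback | RKHS norm, open loop | RKHS norm, feedback |
|---|---|---|---|---|---|
| SGD, $\kappa=4$ | 0.944 | 0.791 | 0.654 | 0.372 | 0.308 |
| SGD, $\kappa=9$ | 0.875 | 0.778 | 0.636 | 0.333 | 0.273 |
| SGD, $\kappa=81$ | 0.680 | 0.731 | 0.576 | 0.194 | 0.153 |
| SGD, $\kappa\to\infty$ | 0.500 | 0.667 | 0.500 | 0 | 0 |
| Weight decay (5), any $\kappa$ | – | 0.800 | 0.667 | 0.400 | 0.333 |

The open-loop entries of the last row equal the i.i.d. minimax exponents. With weight decay, $\kappa$ affects only the constants in the bounds. Without it, the RKHS exponent tends to zero as $\kappa$ grows.

## 5 Conclusions

We have determined the worst-case learning exponents of unpenalized kernel SGD under freely changing sampling distributions. Relative to the i.i.d. formulas, $r$ is replaced by $\min(r,r_\kappa)$, and feedback replaces $\theta$ by one. In a changing environment, step sizes and averaging therefore cannot substitute for a penalty.

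The exponents are exact over the class defined by our assumptions, and a particular kernel may behave better. Above the threshold, the two bounds match up to an arbitrarily small power of $n$. If $\kappa$ bounds density ratios rather than covariance ratios, the upper bound still holds. In that case (8) shows that the threshold still tends to $1/2$ as the ratios grow, but its exact value is not determined here. The lower bound does not cover momentum or data-dependent step sizes.
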